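\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\newcommand{\alg}[1]{\mathtt{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A computable Newman trick for one-way communication,
with an application to Slepian-Wolf coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}

\begin{abstract}
  \noindent
  We show that every encoder that maps $n$ bits to $k \le n$ bits using shared randomness
  can be replaced by one that uses private randomness and
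  $\log n + O(\log (1/\eps))$ additional bits.
  The new encoder is computable from the old one, although we do not obtain polynomial time.
  It serves all decoders at once: for every partial computable decoder there is another one
  that produces each single output with the same probability up to~$\eps$,
  for all inputs and for side information of any length.
  Newman's theorem does not give this, because its overhead grows with the length of the
  receiver's input. We show that his method of fixing a small set of seeds can cost
  $\Omega(\log^2 n/\log\log n)$ bits in this setting.
  As an application, random parities yield a Slepian-Wolf theorem for Kolmogorov complexity
  with $\ell$ computable, independently randomized compressors, each with overhead
  $\log n + O(\log\log n + \log(\ell/\eps))$.
\end{abstract}

\section{Removing shared randomness without knowing the decoder.}

Suppose Alice and Bob see the same random seed~$r$.
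Alice uses it to map an $n$-bit string $x$ to a $k$-bit message.
Bob runs an algorithm on this message, on $r$, and on his own data~$z$.
Alice knows neither $z$ nor the algorithm, and the algorithm need not halt.
How many more bits must she send if the shared seed is taken away?
Can she still compute her message?

The answer is known for compression. If the Kolmogorov complexity $\C(x|z)$ is somewhat less
than~$k$, then Bob can recover $x$ from $k$ random parities.
Zimand~\cite{Zimand} achieved the same with private randomness and polylogarithmic overhead,
even with a polynomial time encoder. (Earlier theorems of Muchnik~\cite{Muchnik} and
Romashchenko~\cite{Romashchenko} used logarithmic advice.)
Bauwens~\cite{Bauwens} simplified the proof and reduced the overhead to $O(\log^2(n/\eps))$.
Bauwens and Zimand~\cite{BZ} improved this further, and also gave a computable encoder with
overhead $O(\log (n/\eps))$.

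These proofs discard the parities and build a new encoder from extractors or condensers.
The general tool for removing shared randomness is Newman's trick~\cite{Newman}, and
Bauwens~\cite[Section 1.1]{Bauwens} sets it aside because Alice's algorithm would not be computable.
This leaves the question whether compression is special, or whether
there is a computable replacement for the trick that works for \emph{every} encoder.
We prove that there is one.

Logarithms are binary, $[N] = \{1,\dots,N\}$, and random choices are uniform unless stated otherwise.
The set $R$ of seeds is any finite nonempty set of strings.

\begin{theorem}\label{th:main}
  Given a rational $\eps \in (0,1/2]$ and the table of a function
  $A\colon \bits^n \times R \to \bits^k$, one can compute a function
  $B\colon \bits^n \times \bits^d \to \bits^{k+d}$ with
  \[
    d \;\le\; \log\left(n + k + \log \tfrac1\eps\right) + 4\log\tfrac1\eps + O(1)
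  \]
  and the following property. For every partial computable $\alg D$ there is
  a partial computable $\alg D'$ such that for all $x \in \bits^n$ and all strings $y$ and $z$,
  \begin{equation}\label{eq:main}
    \Bigl|\, \Pr_s\bigl\{\alg D'(B(x,s),z) = y\bigr\}
    - \Pr_r\bigl\{\alg D(A(x,r),r,z) = y\bigr\} \Bigr| \;\le\; \eps.
  \end{equation}
  A program for $\alg D'$ can be computed from $A$, $\eps$ and a program for~$\alg D$.
\end{theorem}

\noindent
Note that $\alg D'$ is deterministic and is not given~$s$, and that $d$ does not depend on $|R|$, $|y|$ or~$|z|$.
For example, let $A$ send the bits of $x$ at $k \le n$ random positions. Naming these positions
takes $k\log n$ bits. For constant~$\eps$, the theorem gives a single message of $k + \log n + O(1)$ bits with
which Bob can imitate any test on such a sample.
The term $\log n$ is necessary in general, see Section~\ref{sec:lower}.

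The same $B$ works for non-computable $\alg D$ if we allow a non-computable~$\alg D'$.
Thus for every partial function $f(x,z)$ with $|x| = n$, a one-way public-coin protocol can be made
private at the cost of $\log n + O(\log(1/\eps))$ bits and an additional error~$\eps$.
Newman's theorem and its sharper form in~\cite{LMW} have $\log(n+|z|)$ in place of $\log n$.
We are not aware of an earlier proof even of this consequence.

The theorem has two limitations. It gives no polynomial time bound, so it does not
improve the polynomial time results mentioned above. Also, \eqref{eq:main} concerns one output $y$ at a time.
Closeness in total variation is impossible, because $\alg D$ might print~$r$,
while $\alg D'$ has at most $2^d$ possible outputs for given $x$ and~$z$.

\subsection{Sampling views instead of seeds.}

Newman's trick fixes a short list of seeds, and Alice tells Bob which one she uses.
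The list is shown to work by a union bound over the inputs of both players.
In the compression problem, $z$ can describe an arbitrary set of about $2^k$ strings.
The union bound then asks for about $n2^k$ seeds, and naming one of them doubles the length of the message.

We sample something else. A \emph{view} is a pair $c = (m,r)$ in $\Omega = \bits^k \times R$.
We say that $x$ \emph{fits} this view, and write $x \sim c$, if $A(x,r) = m$.
Each $x$ fits exactly $|R|$ views, which is a fraction $2^{-k}$ of all views.
Hence in a random list $c_1, \dots, c_N$ of $N = t2^k$ views, $x$ fits about $t$ entries.
Alice sends the index of a random one of them. This takes $k + \log t$ bits, and for
constant $\eps$ and $k \le n$ we will have $t = O(n)$.
Encoders of this form are familiar from channel simulation~\cite{BSST}.

What should Bob do with the index $i$? He cannot just run $\alg D$ on~$c_i$.
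The list may be a negligible part of $\Omega$, and for some $z$ the algorithm
may give nonsense on exactly this part. So he runs $\alg D$ on all views, and
uses the results to choose new answers for the entries of the list.
The main difficulty is that he never knows whether more results will appear.
He must commit to answers that are right for the present results, and keep enough
entries free for every possible continuation.

\subsection{Overview of the proof}

By duality, Bob's task amounts to a statement about optimal stopping.
Let $\eta \le 1/2$ be the inverse of a positive integer, and let
\[
  L = 2^k/\eta, \qquad \kappa = \ln (2^{n+1}L).
\]

\begin{definition}\label{def:stopping}
  A \emph{stopping problem} is a finite rooted tree $T$ with real weights $\nu(u,x,j)$,
  for $u \in T$, $x \in \bits^n$ and $j \in [L]$, such that
  $\|\nu\| = \sum_{u,x,j} |\nu(u,x,j)| \le 1$.
  A \emph{rule} is a partial function $\lambda\colon T \to [L]$ such that $\lambda(u) = j$
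  implies $\lambda(w) = j$ for all children $w$ of~$u$.
  The \emph{value} of a view $c$ is the following maximum over all rules:
  \[
    V(c) \;=\; \max_\lambda \sum_{u \in \operatorname{dom}\lambda}\; \sum_{x \sim c} \nu(u,x,\lambda(u)).
  \]
\end{definition}

\noindent
A rule decides when to commit, and to which answer. The empty rule shows that $V(c) \ge 0$.

\begin{definition}\label{def:good}
  A list $c_1,\dots,c_N$ of $N = t2^k$ views is \emph{$\eta$-good} if
  \begin{itemize}
    \item[(a)] every $x \in \bits^n$ fits at least $(1-\eta)t$ and at most $(1+\eta)t$ entries, and
    \item[(b)] for every stopping problem,
      \[
        \frac{1}{|R|}\sum_{c \in \Omega} V(c) \;\le\; \frac1t \sum_{i=1}^N V(c_i) + 4\eta.
      \]
  \end{itemize}
\end{definition}

The first proposition says that short good lists exist, although the trees in (b) can have any size and depth.
The second turns a good list into algorithms.

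\begin{proposition}\label{prop:exists}
  For every integer $t \ge 32\kappa/\eta^3$ there is an $\eta$-good list of length~$t2^k$.
\end{proposition}

\begin{proposition}\label{prop:algorithms}
  Let $t$ and $1/\eta$ be powers of two, and suppose that an $\eta$-good list of length $t2^k$ exists.
  From $A$, $t$ and $\eta$ one can compute a function $B\colon \bits^n \times \bits^d \to \bits^{k+d}$ with
  $d = \log (t/\eta)$, and a computable transformation $\alg D \mapsto \alg D'$ of programs,
  such that the left-hand side of~\eqref{eq:main} is always at most~$6\eta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}.]
  Let $\eta$ be the power of two in $(\eps/12, \eps/6]$, and let $t$ be the least power of two that is at least
  $32(n+k+1+\log(1/\eta))/\eta^3$. Then $t \ge 32\kappa/\eta^3$, so both propositions apply,
  and $d = \log(t/\eta)$ satisfies the required bound.
\end{proof}

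\noindent
We prove Proposition~\ref{prop:algorithms} first, because it explains Definition~\ref{def:stopping}.

\subsection{Proof of Proposition~\ref{prop:algorithms}}

As is common in Kolmogorov complexity~\cite{MMSV}, we treat the enumeration of the results of $\alg D$
as the play of an adversary in a finite game.
Let $T$ be the tree whose nodes are the strictly increasing chains of partial functions from $\Omega$ to $[L]$
that start with the empty function. The children of a chain are its extensions by one function.
This tree is finite. Let $a_u$ be the last function in the chain~$u$, and let
\[
  P_u(x,j) \;=\; \frac{1}{|R|}\, \bigl|\{c \in \Omega : x \sim c \text{ and } a_u(c) = j\}\bigr|.
\]
A \emph{plan} is a family of reals $\beta_u(i,j) \ge 0$, for $u \in T$, $i \in [N]$ and $j \in [L]$, such that
$\sum_j \beta_u(i,j) \le 1$, and $\beta_u(i,j) \le \beta_w(i,j)$ whenever $w$ is a child of~$u$.
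For a list and a plan, let
\[
  Q_u(x,j) \;=\; \frac1t \sum_{i \,:\, x \sim c_i} \beta_u(i,j).
\]

We show that \emph{for an $\eta$-good list there is a plan such that}
\begin{equation}\label{eq:plan}
  |P_u(x,j) - Q_u(x,j)| \;\le\; 4\eta \qquad \text{for all } u, x, j.
\end{equation}
Fix weights $\nu$ on $T$ with $\|\nu\| \le 1$. For each view $c$, the map $u \mapsto a_u(c)$ is a rule. Hence
\[
  \sum_{u,x,j} \nu(u,x,j) P_u(x,j) \;\le\; \frac{1}{|R|} \sum_{c} V(c).
\]
Let $\lambda_i$ be an optimal rule for $c_i$. Set $\beta_u(i,j) = 1$ if $\lambda_i(u) = j$, and $\beta_u(i,j) = 0$ otherwise.
This is a plan, and it satisfies
\[
  \sum_{u,x,j} \nu(u,x,j) Q_u(x,j) \;=\; \frac1t \sum_i V(c_i).
\]
So by (b), for every $\nu$ some plan has $\sum \nu \cdot (P-Q) \le 4\eta$.
This sum is affine in $\nu$ and in~$\beta$, and both range over compact convex sets.
By the minimax theorem, one plan has $\sum \nu \cdot (P-Q) \le 4\eta$ for all $\nu$ with $\|\nu\| \le 1$.
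This is~\eqref{eq:plan}.

For a given list, the existence of such a plan is a finite system of linear inequalities with
rational coefficients. We can therefore search through all lists of length $N$ and find one that
satisfies (a), together with a rational plan that satisfies~\eqref{eq:plan}.
Both algorithms begin with this search. It does not involve $\alg D$ or~$z$.

\medskip\noindent
\emph{The function $B$.}
On input $x$, write down all $i$ with $x \sim c_i$. Bring this sequence to length $t$, by
deleting its last entries or by appending copies of~$1$. By (a), at most $\eta t$ entries are deleted or appended.
The string $s$ selects an entry $i$ of the sequence and a \emph{slot} $h \in [1/\eta]$.
The output is $(i,h)$, written with $\log N + \log(1/\eta) = k+d$ bits.

\medskip\noindent
\emph{Algorithm $\alg D'$} on input $(i,h)$ and $z$ runs $\alg D(m,r,z)$ for all views $(m,r)$ in parallel.
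Once a string has been output for at least $\eta|R|$ views, it receives the least unused
\emph{name} in~$[L]$. There are enough names, because $|\Omega| = L \cdot \eta|R|$.
At each moment, consider the partial function that maps a view to $j$ if its run has ended with the string named~$j$.
This function only grows, so its successive values define a path in $T$ from the root.

At each node $u$ of this path, including the root, $\alg D'$ gives the least free slots to the names
so that each $j \in [L]$ owns exactly $\lfloor \beta_u(i,j)/\eta \rfloor$ slots.
By the definition of a plan there are enough slots, and none has to be taken back.
As soon as slot $h$ is owned by some $j$, and $j$ is the name of some string, $\alg D'$ outputs this string.

\medskip
Fix $x$, $y$ and $z$. The path and the names do not depend on $(i,h)$, and the
distribution of the slots does not depend on~$h$. Let $u$ be the last node of the path.

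If $y$ never receives a name, then $\alg D'$ never outputs $y$, and the second probability in~\eqref{eq:main} is less than~$\eta$.
Otherwise, let $j$ be its name. The second probability is then $P_u(x,j)$.
For fixed $i$ and random $h$, the probability that $\alg D'$ outputs $y$ is within $\eta$ of $\beta_u(i,j)$.
The average of $\beta_u(i,j)$ over Alice's sequence is within $\eta$ of $Q_u(x,j)$.
With~\eqref{eq:plan}, the total difference is at most~$6\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:exists}}

We show that a random list is good with positive probability.
The \emph{Gaussian width} of a bounded set $Z$ in a Euclidean space is
$\Ex \sup_{p \in Z} \langle g, p\rangle$, where $g$ is a standard Gaussian vector.
It is additive under Minkowski sums and is not changed by taking convex hulls.
We use three more standard facts, see~\cite{LT,Vershynin}.
\begin{itemize}
  \item \emph{Maxima.} The maximum of $M$ centered Gaussians of variance at most $\sigma^2$
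    has expectation at most $\sigma\sqrt{2\ln M}$.
  \item \emph{Contraction.} A $1$-Lipschitz map between Euclidean spaces does not increase the
    Gaussian width. (This follows from the Sudakov-Fernique inequality.)
  \item \emph{Symmetrization.} If $c_1,\dots,c_N \in \Omega$ are independent and identically distributed,
    $g_1,\dots,g_N$ are independent standard Gaussians, independent of the $c_i$, and $\Phi$ is a bounded set of real functions on $\Omega$, then
    \[
      \Ex \sup_{\phi \in \Phi} \sum_i \bigl(\Ex\phi(c_i) - \phi(c_i)\bigr)
      \;\le\; \sqrt{2\pi}\, \Ex \sup_{\phi \in \Phi} \sum_i g_i \phi(c_i).
    \]
\end{itemize}
Analyzing a sample by symmetrization and contraction is the method of Talagrand's embedding
theorem~\cite{Talagrand}. Applying contraction layer by layer is standard for neural networks,
see for example~\cite{GRS}.

The obstacle here is that the number of layers is unbounded, so we cannot lose any fixed factor per layer.
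The value $V(c)$ is computed from the leaves upwards by steps of the form
\[
  (V,S) \;\mapsto\; (\max\{V, S_1,\dots,S_L\},\, S),
\]
where $S_j$ is the gain from committing to $j$ immediately. This step is not $1$-Lipschitz for any Euclidean norm.
We replace it by a nearest point projection, which is $1$-Lipschitz, and choose the norm so that moving $S$ is expensive.
The errors of all steps together then amount to a single factor $1+\eta$.

\medskip
Let $H$ be the space $\mathbb{R} \times \mathbb{R}^L$ with the Euclidean norm given by
\[
  \|(v,\rho)\|_H^2 \;=\; v^2 + \frac1\eta \sum_{j} \rho_j^2.
\]
Let $\Pi$ map each point of $H$ to the nearest point of the closed convex cone
$\{(v,\rho) : \rho_j \le v \text{ for all } j\}$. This map is $1$-Lipschitz.
By the Karush-Kuhn-Tucker conditions,
\begin{equation}\label{eq:projection}
  \Pi(v,\rho) \;=\; \Bigl(v + \sum_j \alpha_j,\; \rho - \eta\alpha\Bigr)
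\end{equation}
for a vector $\alpha \ge 0$ such that $\alpha_j > 0$ only if the $j$th constraint of the cone is tight at $\Pi(v,\rho)$.

Define $e_{x,j}\colon \Omega \to H$ as follows. If $x \sim c$, then $e_{x,j}(c)$ has $\rho_j = 1$ and all other coordinates zero.
Otherwise $e_{x,j}(c) = 0$. We define sets of functions from $\Omega$ to $H$ by
\[
  \cE = \conv\{\pm e_{x,j}\}, \qquad
  \cG_0 = \{0\}, \qquad
  \cG_{q+1} = \conv\{\Pi \circ (f+e) : f \in \cG_q,\ e \in \cE\}.
\]
They are bounded and contain~$0$. For $f\colon \Omega \to H$, let $f^0(c)$ be the $v$-coordinate of~$f(c)$.
A statement holds \emph{for sufficiently divisible $q$} if it holds for all positive multiples of some positive integer.

\begin{lemma}\label{lem:approximation}
  Consider a stopping problem with rational weights and $\|\nu\| = 1$.
  For sufficiently divisible $q$ there is an $f \in \cG_q$ such that for all $c \in \Omega$,
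  \[
    f^0(c) \;\le\; qV(c) \;\le\; (1+\eta) f^0(c).
  \]
\end{lemma}

\begin{proof}
  Say that $(v,\rho)$ \emph{tracks} a pair $(W,S) \in \mathbb{R}\times\mathbb{R}^L$ if
  \[
    v \le W \le (1+\eta)v \qquad\text{and}\qquad 0 \le S_j - \rho_j \le \eta v \quad\text{for all } j.
  \]
  This relation is preserved under convex combinations. We first prove the following claim.
  \begin{quote}
    Suppose $(v,\rho)$ tracks $(W,S)$, and let $\delta \in \mathbb{R}^L$. Then
    $(v',\rho') = \Pi(v,\rho+\delta)$ tracks $(W',S')$, where
    $S' = S+\delta$ and $W' = \max\{W, S'_1,\dots,S'_L\}$.
  \end{quote}
  With $\alpha$ as in~\eqref{eq:projection}, we have $S'_j - \rho'_j = (S_j - \rho_j) + \eta\alpha_j$, which lies in $[0,\eta v']$.
  If $\alpha = 0$, then $v' = v \le W \le W'$. Otherwise some constraint $j$ is tight, and $v' = \rho'_j \le S'_j \le W'$.
  Finally, $W \le (1+\eta)v \le (1+\eta)v'$, and $S'_j \le \rho'_j + \eta v' \le (1+\eta)v'$ for all~$j$.
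  Thus $W' \le (1+\eta)v'$, and the claim is proven.

  \smallskip
  For a node $u$, let $M_u$ be the sum of the absolute values of the weights in the subtree with root~$u$.
  Let $V_u(c)$ be the value of $c$ in this subtree, and let $S_u(c) \in \mathbb{R}^L$ have as its $j$th coordinate
  the sum of $\nu(w,x,j)$ over all nodes $w$ of the subtree and all $x \sim c$.
  From now on, $w$ ranges over the children of~$u$.
  A rule is either defined at $u$, or consists of separate rules for the subtrees of the children. Hence
  \begin{equation}\label{eq:recursion}
    V_u \;=\; \max\Bigl\{\sum_w V_w,\; S_{u,1}, \dots, S_{u,L}\Bigr\}.
  \end{equation}
  We show by induction from the leaves that \emph{if $M_u > 0$, then for sufficiently divisible $q$ some
  $f \in \cG_q$ tracks $(q/M_u)(V_u,S_u)$ at every view.} For the root this gives the lemma.

  Let $M' = \sum_w M_w$, let $\theta = q/M_u$, and let $q' = \theta M'$. We first find an $f \in \cG_{q'}$ that tracks
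  $\theta\sum_w (V_w,S_w)$. Children with $M_w = 0$ contribute nothing to this sum. So if $M' = 0$, we take $f = 0$.
  Otherwise, for sufficiently divisible $q$ the number $q'$ is an integer to which the induction hypothesis applies
  for all children with $M_w>0$. It gives functions $f_w \in \cG_{q'}$ that track $(q'/M_w)(V_w,S_w)$,
  and we take their convex combination with coefficients $M_w/M'$.

  If $M' = M_u$, then all weights at $u$ are zero. In this case $q' = q$ and $S_u = \sum_w S_w$, and
  $V_u = \sum_w V_w$ by~\eqref{eq:recursion}, because $S_{w,j} \le V_w$. So we are done. If $M' < M_u$, let
  \[
    e \;=\; \frac{1}{M_u - M'} \sum_{x,j} \nu(u,x,j)\, e_{x,j} \;\in\; \cE.
  \]
  Apply the operation $f \mapsto \Pi\circ(f+e)$ exactly $q - q' = \theta(M_u - M')$ times. The result is in~$\cG_q$.
  By the claim, the tracked vector moves along the segment from $\theta\sum_w S_w$ to $\theta S_u$.
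  The tracked number becomes the maximum of $\theta\sum_w V_w$ and of all coordinates of the visited points.
  On a segment, each coordinate is largest at an endpoint, and at the first endpoint it is at most $\theta\sum_w V_w$.
  So by~\eqref{eq:recursion}, this maximum is~$\theta V_u$.
\end{proof}

\begin{lemma}\label{lem:width}
  Fix a list $c_1,\dots,c_N$ in which every string fits at most $\Delta$ entries.
  For all $q$ and independent standard Gaussians $g_i$,
  \[
    \Ex \sup_{f \in \cG_q} \sum_i g_i f^0(c_i) \;\le\; q\sqrt{2\kappa\Delta/\eta}.
  \]
\end{lemma}

\begin{proof}
  For a set $\cG$ of functions, let $\omega(\cG)$ be the Gaussian width of
  $\{(f(c_1),\dots,f(c_N)) : f \in \cG\}$ in the Euclidean space~$H^N$.
  The set $\cE$ is the convex hull of $2^{n+1}L$ functions, and each of them gives a vector in $H^N$
  of squared norm at most $\Delta/\eta$. Hence $\omega(\cE) \le \sqrt{2\kappa\Delta/\eta}$.
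  Applying $\Pi$ to all $N$ components is $1$-Lipschitz, so
  \[
    \omega(\cG_{q+1}) \;\le\; \omega(\cG_q + \cE) \;=\; \omega(\cG_q) + \omega(\cE).
  \]
  Thus $\omega(\cG_q) \le q\,\omega(\cE)$. The lemma follows by one more contraction, with the map $(v,\rho) \mapsto v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exists}.]
  Choose $c_1,\dots,c_N$ independently at random in~$\Omega$.
  The number of entries that a given $x$ fits is binomial with mean~$t$.
  By the Chernoff bound, (a) fails with probability at most
  $2^{n+1}\exp(-\eta^2 t/3) \le \exp(-9\kappa) < 1/2$.
  The maximum $\Delta$ of these $2^n$ binomial variables satisfies
  \[
    \Ex\Delta \;\le\; \ln \Ex \exp(\Delta) \;\le\; n\ln 2 + 1.72\,t \;\le\; 2t.
  \]
  For a real function $\phi$ on $\Omega$, let
  \[
    \gap(\phi) \;=\; \frac{1}{|R|}\sum_{c}\phi(c) - \frac1t\sum_i \phi(c_i)
    \;=\; \frac1t \sum_i \bigl(\Ex\phi(c_i) - \phi(c_i)\bigr).
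  \]
  By symmetrization, Lemma~\ref{lem:width} and Jensen's inequality, for all $q \ge 1$,
  \begin{equation}\label{eq:gap}
    \Ex \sup_{f \in \cG_q} \gap(f^0/q)
    \;\le\; \frac{\sqrt{2\pi}}{t} \sqrt{\frac{4\kappa t}{\eta}}
    \;=\; \sqrt{\frac{8\pi\kappa}{\eta t}} \;\le\; \eta.
  \end{equation}

  Take $V$ and $f$ as in Lemma~\ref{lem:approximation}. Then $0 \le V - f^0/q \le \eta V$.
  Since each $x$ fits $|R|$ views, $\sum_c V(c) \le |R| \cdot \|\nu\| = |R|$. Therefore
  \[
    \gap(V) \;\le\; \gap(f^0/q) + \eta.
  \]
  For finitely many such stopping problems we can use a common~$q$.
  The supremum in~\eqref{eq:gap} is nonnegative, so the maximum of $0$ and their gaps has expectation at most~$2\eta$.
  There are countably many problems with rational weights and $\|\nu\| = 1$, and
  by monotone convergence the same bound holds for all of them together.
  It extends to all stopping problems, because on each tree $V$ is continuous and positively homogeneous in~$\nu$.
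  By Markov's inequality, (b) fails with probability at most~$1/2$.
  Hence some list satisfies both (a) and~(b).
\end{proof}

\section{Fingerprints and Slepian-Wolf coding}

Theorem~\ref{th:main} is about decoders with a single output. Because $z$ can be arbitrarily long, it also
applies to decoders that produce exponentially long lists. In terms of complexity, the new message is
almost as informative as the old message and seed together, about every string~$y$.
This can be compared with~\cite[Proposition 2]{Bauwens}, which bounds the complexity of $x$ itself given the output of
an extractor.

\begin{corollary}\label{cor:complexity}
  Let $A$, $\eps$ and $B$ be as in Theorem~\ref{th:main}. For all $x \in \bits^n$, nonempty $y$, strings $z$ and integers $b \ge 0$,
  \[
    \Pr_s\Bigl\{\C\bigl(y \,|\, B(x,s),z,A,\eps\bigr) \le b + O\bigl(\log\tfrac{|y|}{\eps}\bigr)\Bigr\}
    \;\ge\; \Pr_r\Bigl\{\C\bigl(y \,|\, A(x,r),r,z\bigr) \le b\Bigr\} - 3\eps.
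  \]
\end{corollary}

\begin{proof}
  We may assume that $b \le |y|$. Let $p$ be the probability on the right, let $J = \lceil 2^{b+1}/\eps\rceil$,
  and let $F\colon \bits^{|y|} \to [J]$ be a random function.
  On input $m$, $r$ and side information $(z,b,F,j)$, let $\alg D$ enumerate the strings $y'$ in the domain of $F$
  with $\C(y'|m,r,z) \le b$, and output the first one with $F(y') = j$.
  For $m = A(x,r)$ and $j = F(y)$, it outputs $y$ with probability at least $p - \eps$ over $r$ and~$F$.
  For a message $m'$, let
  \[
    \mu(m',y') \;=\; \Pr_F\bigl\{\alg D'\bigl(m',(z,b,F,F(y'))\bigr) = y'\bigr\}.
  \]
  Applying~\eqref{eq:main} for each $F$ gives $\Ex_s \mu(B(x,s),y) \ge p-2\eps$.
  Hence $\mu(B(x,s),y) > \eps$ with probability at least $p - 3\eps$.

  For fixed $m'$ and $F$, the $J$ values of $j$ lead to at most $J$ outputs, so $\sum_{y'} \mu(m',y') \le J$.
  Thus at most $J/\eps$ strings $y'$ satisfy $\mu(m',y') > \eps$. They can be enumerated from
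  $m'$, $z$, $A$, $\eps$, $b$ and~$|y|$. We describe $y$ by $b$, $|y|$ and its position in this enumeration.
\end{proof}

Theorem~\ref{th:main} can also be applied to several senders, one at a time, because
the messages and seeds of the others are just side information.
In this way, the usual argument with random parities becomes a proof for private randomness.
For $I \subseteq [\ell]$, we write $x_I$ for the subtuple of $(x_1,\dots,x_\ell)$ with indices in $I$, and $k_I = \sum_{i\in I}k_i$.

\begin{theorem}\label{th:SW}
  There are a deterministic algorithm $\alg D$ and an always halting probabilistic algorithm $\alg E$ with the following properties.
  On input a rational $\eps \in (0,1/2]$, integers $\ell \ge 1$ and $k \ge 0$, and a string of length $n \ge 2$, algorithm $\alg E$ outputs at most
  \[
    k + \log n + O\bigl(\log\log n + \log\tfrac{\ell}{\eps}\bigr)
  \]
  bits. Let $E_1,\dots,E_\ell$ be the outputs of independent runs on the inputs $(\eps,\ell,k_i,x_i)$. If
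  \begin{equation}\label{eq:SW}
    \C(x_I \,|\, x_{[\ell]\setminus I},z) \;\le\; k_I
  \end{equation}
  for all nonempty $I \subseteq [\ell]$, then $\alg D(E_1,\dots,E_\ell,z) = (x_1,\dots,x_\ell)$ with probability at least $1-\eps$.
\end{theorem}

\noindent
For computable compressors, Bauwens and Zimand obtain overhead $O(\log(n\ell/\eps))$~\cite[Proposition 1.3 and Theorem 1.5]{BZ}.
For one sender and $2^{-n/4} \le \eps \le 1/4$, they prove the lower bound
$\log(n/\eps) - \log\log(n/\eps) - 8$ for compressors that work for every description system~\cite[Proposition 1.4]{BZ}.
Our $\alg E$ does not depend on the description system either, so for constant $\eps \le 1/4$ and $\ell = 1$
it meets this bound up to $O(\log\log n)$.

\begin{proof}
  Let $a = \lceil\log(8\ell/\eps)\rceil$ and $\delta = 2^{-a}$.
  If $k > n$, then \emph{algorithm $\alg E$} outputs a flag bit and the string itself. We call such a sender \emph{trivial}.
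  Otherwise it appends $10\dots0$ to reach length $n'$, the least power of two above~$n$.
  Let $A$ be multiplication modulo $2$ by a random matrix with $k+a$ rows and $n'$ columns.
  Algorithm $\alg E$ applies the function $B$ that Theorem~\ref{th:main} gives for $A$ and error~$\delta$.
  Here $d \le \log n + O(a)$. It prepends a header with the flag and self-delimiting codes for $\log n'$, $a$ and~$d$.
  The header has $O(\log\log n + \log a)$ bits, and together with the length of the message it determines~$k$.

  Fix the headers, and first suppose that the receiver gets the matrices and products of the nontrivial senders.
  He enumerates all tuples $y$ that satisfy~\eqref{eq:SW} for every nonempty set $I$ of nontrivial senders.
  He outputs the first one that agrees with the headers, the products and the strings of the trivial senders.
  The tuple $x = (x_1,\dots,x_\ell)$ is enumerated and agrees.
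  For each such $I$, fewer than $2^{k_I+1}$ enumerated tuples differ from $x$ exactly on $I$,
  and each of them agrees with probability at most $2^{-k_I}\delta^{|I|}$.
  So he fails with probability at most
  \[
    \sum_{I \ne \emptyset} 2\delta^{|I|} \;=\; 2\bigl((1+\delta)^\ell - 1\bigr) \;\le\; 4\ell\delta.
  \]

  Now replace $A$ by $B$ for the nontrivial senders in turn. In each step, apply Theorem~\ref{th:main} to the current decoder.
  The side information consists of $z$ and all that this decoder gets from the other senders.
  It is independent of the randomness of the present sender, so after averaging~\eqref{eq:main} over it,
  the probability of the output $x$ drops by at most~$\delta$.
  \emph{Algorithm $\alg D$} computes a program for the last decoder from the headers and message lengths, and runs it.
  It fails with probability at most $5\ell\delta \le \eps$.
\end{proof}

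\section{Lower bounds}\label{sec:lower}

The standard argument for the equality problem shows that the term $\log n$ in Theorem~\ref{th:main} is needed.
Let $A(x,r) = x\cdot r \bmod 2$ and $\eps = 1/8$, and let $\alg D$ output $1$ exactly when the message equals $z \cdot r \bmod 2$.
For $z = x \ne x'$, algorithm $\alg D'$ outputs $1$ with probability at least $7/8$ on $x$ and at most $5/8$ on~$x'$.
So the distributions of $B(x,s)$ form $2^n$ points of the $\ell_1$-unit ball in dimension $M = 2^{1+d}$, with pairwise distances at least~$1/2$.
Comparing the volumes of balls of radii $1/4$ and $5/4$ gives $2^n \le 5^M$. Hence $d \ge \log n - 3$.

Could we also reach overhead $O(\log n)$ with a fixed list of seeds, as in Newman's proof?
The answer is no, even if the list need not be computable and Bob may change his decoder arbitrarily.

\begin{proposition}\label{prop:seeds}
  For infinitely many $n$ there are a function $A\colon \bits^n\times R \to \bits^k$ with $k \le n$ and
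  $\log|R| = \Omega(\log^2 n/\log\log n)$, and a computable $\alg D$, as follows.
  For every distribution on seeds with support of size at most $|R|/10$, there are $z$ and a nonempty $X \subseteq \bits^n$ such that:
  \begin{itemize}
    \item If $r$ is uniform in $R$, then for all $x \in X$, the output $\alg D(A(x,r),r,z)$ is the first bit of $x$
      with probability at least~$9/10$.
    \item If $r$ has the given distribution, then for every function of $(A(x,r),r,z)$ there is an $x \in X$ for which it
      equals the first bit of $x$ with probability at most~$1/2$.
  \end{itemize}
\end{proposition}

\noindent
The encoder is an adaptation of the protocol for conditional disclosure of secrets by
Liu, Vaikuntanathan and Wee~\cite{LVW}, which builds on~\cite{DG}. It uses the following theorem of
Grolmusz~\cite{Grolmusz}, in the form stated in~\cite{DG}.
\begin{quote}
  For arbitrarily large $h$ there are a set $R$ with $\log|R| = \Omega(\log^2 h/\log\log h)$ and vectors
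  $u_r, v_r \in \mathbb{Z}_6^h$ for $r \in R$, such that $u_r\cdot v_r = 0$, and $u_r \cdot v_j \in \{1,3,4\}$ for all $j \ne r$.
\end{quote}

\begin{proof}
  Let $n = 3h+3$ and $k = h+2$. Using two bits for each element of $\mathbb{Z}_3$, we read $x$ as a tuple
  $(\sigma,b,\alpha,w) \in \bits \times \mathbb{Z}_2^h \times \mathbb{Z}_3 \times \mathbb{Z}_3^h$. Let
  \[
    A(x,r) \;=\; \bigl(\, b + \sigma u_r \bmod 2,\;\; (-1)^\sigma(\alpha - u_r\cdot w) \bmod 3 \,\bigr).
  \]
  For a set $z \subseteq R$, let $X$ contain for each $\sigma$ and $b$ one string that represents the tuple with
  $\alpha = \sum_{j\in z}(-1)^{b\cdot v_j}$ and $w = \sum_{j \in z}(-1)^{b\cdot v_j}v_j$.
  For this string, $\alpha - u_r\cdot w$ equals
  \[
    \psi_r(b) \;=\; \sum_{j \in z} (-1)^{b\cdot v_j}(1 - u_r\cdot v_j) \bmod 3.
  \]
  The terms with $u_r\cdot v_j \in \{1,4\}$ vanish. When $u_r$ is added to $b$, the terms with $u_r\cdot v_j = 3$ change sign,
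  and the term with $j = r$ stays the same. Therefore
  \[
    \psi_r(b+u_r) = -\psi_r(b) \quad\Longleftrightarrow\quad r \notin z.
  \]
  On a message $(b',\gamma)$, let $\alg D$ output $0$ if $\gamma = \psi_r(b')$, and $1$ otherwise.
  If $r \in z$, this output is $\sigma$ for all $x \in X$.
  If $r \notin z$ and $b$ is random, then for both values of $\sigma$ the message is $(b',\psi_r(b'))$ with $b'$ uniform,
  so it is independent of~$\sigma$.
  Both statements follow by letting $z$ be the complement of the support of the given distribution.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bauwens} B.~Bauwens.
Optimal probabilistic polynomial time compression and the Slepian-Wolf theorem: tighter version and simple proofs.
arXiv:1802.00750, 2018.

\bibitem{BZ} B.~Bauwens and M.~Zimand.
Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time.
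\emph{Journal of the ACM}, 70(2), 2023. Statement numbers refer to arXiv:1911.04268, November 2019.

\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal.
Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem.
\emph{IEEE Transactions on Information Theory}, 48(10):2637--2655, 2002.

\bibitem{DG} Z.~Dvir and S.~Gopi.
2-server PIR with subpolynomial communication.
\emph{Journal of the ACM}, 63(4), 2016.

\bibitem{GRS} N.~Golowich, A.~Rakhlin and O.~Shamir.
Size-independent sample complexity of neural networks.
In \emph{Proceedings of COLT}, 2018.

\bibitem{Grolmusz} V.~Grolmusz.
Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs.
\emph{Combinatorica}, 20(1):71--86, 2000.

\bibitem{LMW} O.~Lalonde, N.~S. Mande and R.~de~Wolf.
Tight bounds for the randomized and quantum communication complexities of equality with small error.
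arXiv:2107.11806.

\bibitem{LT} M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LVW} T.~Liu, V.~Vaikuntanathan and H.~Wee.
Conditional disclosure of secrets via non-linear reconstruction.
In \emph{Proceedings of CRYPTO}, 2017.

\bibitem{Muchnik} An.~A. Muchnik.
Conditional complexity and codes.
\emph{Theoretical Computer Science}, 271:97--109, 2002.

\bibitem{MMSV} An.~A. Muchnik, I.~Mezhirov, A.~Shen and N.~Vereshchagin.
Game interpretation of Kolmogorov complexity.
arXiv:1003.4712, 2010.

\bibitem{Newman} I.~Newman.
Private vs.\ common random bits in communication complexity.
\emph{Information Processing Letters}, 39(2):67--71, 1991.

\bibitem{Romashchenko} A.~Romashchenko.
Coding in the fork network in the framework of Kolmogorov complexity.
arXiv:1602.02648, 2016.

\bibitem{Talagrand} M.~Talagrand.
Embedding subspaces of $L_1$ into $\ell_1^N$.
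\emph{Proceedings of the American Mathematical Society}, 108(2):363--369, 1990.

\bibitem{Vershynin} R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zimand} M.~Zimand.
Kolmogorov complexity version of Slepian-Wolf coding.
In \emph{Proceedings of STOC}, pages 22--32, 2017.

\end{thebibliography}

\end{document}
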